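# Strategic Communication with Several Decoders: A Formula for Nested Side Information, and Uncomputability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder commits to a block code and addresses several decoders through one common channel. Each decoder has its own side information and maximizes its own utility. For a single decoder, Le Treust and Tomala gave a single-letter formula for the encoder's optimal long-run utility. We extend their formula to any number of decoders and any capacity when the side information is nested: each decoder observes what the previous one observes, and strictly more about the source. One public message then acts as a nested family of private messages, so block coding can help even on a noiseless channel. We then prove that no computable formula covers the general case. Let two decoders observe a uniform source through independent erasure channels, with erasure probabilities 1/2 and 1/3, and let the encoder's channel be noiseless. No algorithm, given the finite alphabets, the utility functions and a prescribed accuracy, approximates the encoder's optimal long-run utility. In these games the encoder's utility depends jointly on the two actions. The proof is a reduction from the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

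## I. Introduction

What can one public message make a differently informed audience believe? A base station or a public agency addresses many autonomous listeners at once. It cannot choose their actions, and it does not know exactly what each of them has already observed.

For one listener the answer is known. In the persuasion game of Kamenica and Gentzkow [3], a sender commits to a disclosure policy and a receiver best-replies. Le Treust and Tomala solved the version in which many independent problems are encoded together over a noisy channel [2]. In [1] they added Wyner–Ziv side information [10] at the decoder. The solution is a concavification under the constraint $I(U;W|Z)\le C$. When the capacity is large, this constraint disappears and block coding is useless.

Less is known for several listeners. Bou Rouphael and Le Treust [4] study two decoders that receive nested *messages*. One-shot models treat heterogeneous priors [5], privately informed receivers [6], and receivers with access to different channels [7]. The recent preprint [8] compares public and private communication in Bayesian games. The cooperative problem with one message and degraded side information was solved by Heegard and Berger [9]. To our knowledge, its strategic counterpart has remained open.

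Our contributions are the following.

- **Nested side information.** We give a single-letter formula for every number of decoders, every capacity and all utility functions (Theorem III.3). The encoder can give more information to the better informed decoders while leaving the stage beliefs of the others asymptotically unchanged. It needs no private link and no secret key.
- **Independent side information.** With two decoders observing the source through independent erasure channels, the optimal utility cannot be approximated by any algorithm (Theorem III.4). The channel is noiseless and can carry the whole source, so the cooperative problem is trivial.
- **Additive utilities.** Suppose that the encoder's utility is a sum of one term per decoder, that the side information is strictly ordered in Blackwell's sense, and that the capacity is positive. Then the solution is an iterated concavification (Theorem III.6).

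The decoders of Theorem III.4 are themselves ordered in Blackwell's sense. Keeping their erasure probabilities and nesting their observations turns the uncomputable problem into a single-letter one. In [9], by contrast, only the marginal law of each decoder's observation matters.

Undecidability is known for network coding [14] and for the capacity of channels with memory [15]. Our model is memoryless and has a single encoder. We reduce from the theorem of Bowen, Chapman, Lubotzky and Vidick [16], [17], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [18]. The new step is a rigidity property: a stage utility function can force every nearly optimal code to contain an approximate group action on the stages. We use Witsenhausen's tensorization of correlation [20] and the Friedgut–Kalai–Naor theorem [19]. Recognizing a coordinate function from its bias at different densities goes back to Moore and Shannon [21]. Encoding a group by triangles on three classes is the Dowling construction, used for entropic problems in [23].

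The achievability proof of Theorem III.3 uses the random binning method of [11]. The fact that a code can leak many bits while hiding each symbol is familiar from secrecy problems [12], [13].

Sec. II describes the game, Sec. III states the results and Sec. IV gives two examples. The proofs are in App. A–D.

## II. Strategic Coding Problem

### A. Coding Strategies and Utility Functions

All alphabets are finite and logarithms are in base 2. The source $U$ and the side information $Z=(Z_1,\dots,Z_K)$ are i.i.d. over the stages, with law $\mathcal P(u,z)$. The encoder observes $U^n$ only. It uses $n$ times a memoryless channel $\mathcal T(y|x)$ of capacity $C$. Decoder $k$ observes the common output $Y^n$ and its own sequence $Z_k^n$.

**Definition II.1 (Strategies).** An encoding strategy and a strategy of decoder $k$ are maps
$$\sigma:\mathcal U^n\to\Delta(\mathcal X^n),\qquad \tau_k:\mathcal Y^n\times\mathcal Z_k^n\to\Delta(\mathcal V_k^n).$$
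The players randomize independently. We write $V=(V_1,\dots,V_K)$ and $\tau=(\tau_1,\dots,\tau_K)$.

**Definition II.2 (Utilities).** The stage utility is $\phi_k(u,z_k,v_k)$ for decoder $k$ and $\phi_{\mathsf e}(u,z,v)$ for the encoder. The long-run utilities $\Phi_k^n(\sigma,\tau_k)$ and $\Phi_{\mathsf e}^n(\sigma,\tau)$ are their expected averages over the $n$ stages.

### B. Bayesian Persuasion Game

The encoder announces $\sigma$. Each decoder then chooses a strategy in the set $\mathsf{BR}_k(\sigma)$ of maximizers of its long-run utility. Equivalently, at every stage $i$ it almost surely plays an optimal action for its belief about $U_i$ given $(Y^n,Z_k^n)$. As in [1], ties are resolved against the encoder.

**Definition II.3 (Optimal Utility).**
$$\Phi^n=\sup_\sigma\ \min_{\tau_k\in\mathsf{BR}_k(\sigma),\ k\le K}\Phi^n_{\mathsf e}(\sigma,\tau),\qquad \Phi^\infty=\lim_{n\to\infty}\Phi^n=\sup_n\Phi^n .$$

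To see that the limit exists, concatenate two codes. Conditionally on one block, a best reply restricts to a best reply on the other. Hence $n\Phi^n$ is superadditive, and Fekete's lemma applies.

## III. Characterizations

### A. Nested Messages with an Information Constraint

**Definition III.1 (Nested Side Information).** The side information is *nested* if, for every $k<K$, $Z_k$ is a function of $Z_{k+1}$ and $I(U;Z_{k+1}|Z_k)>0$. We then set $Z_{K+1}=(U,Z_K)$.

Decoders with identical observations can be merged into one decoder with a vector action, so they are covered as well.

**Definition III.2 (Target Distributions).** Let $\mathbb Q_0$ be the set of laws $\mathcal Q=\mathcal P(u,z)\mathcal Q(w_1,\dots,w_K|u)$ on finite alphabets such that $W_k$ is a function of $W_{k+1}$ for $k<K$, and
$$\sum_{k=1}^K I(W_k;Z_{k+1}|Z_k)\le C. \tag{1}$$
Define the best-reply sets
$$\mathcal B_k(w_k,z_k)=\operatorname*{argmax}_{v_k}\sum_u\mathcal Q(u,z_k,w_k)\,\phi_k(u,z_k,v_k).$$
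Let $J(\mathcal Q)$ be the minimum of $\mathbb E_{\mathcal Q}[\phi_{\mathsf e}(U,Z,V)]$ over all selections $V_k=b_k(W_k,Z_k)\in\mathcal B_k(W_k,Z_k)$. We set
$$\Phi^\star=\sup_{\mathcal Q\in\mathbb Q_0}J(\mathcal Q).$$

- For $K=1$, constraint (1) is $I(U;W_1|Z_1)\le C$ and $\Phi^\star$ is the solution of [1].
- With $W_0$ constant, the left side of (1) is
$$\sum_k\big[H(W_k|Z_k)-H(W_k|Z_{k+1})\big]=\sum_k\big[H(W_k|W_{k-1},Z_k)-H(W_k|W_{k-1},U)\big]. \tag{2}$$
This is the Heegard–Berger rate $\sum_k I(U;W_k|W_{k-1},Z_k)$.
- One may assume $|\mathcal W_k|\le\prod_{j\le k}2^{|\mathcal V_j||\mathcal Z_j|}$. Indeed, replace $W_k$ by the list of maps $(\mathcal B_j(W_j,\cdot))_{j\le k}$. This preserves (1) by data processing. It preserves the best-reply sets, because a sum of functions with the same set of maximizers has that set of maximizers. It can only remove selections, so $J$ does not decrease.

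### B. Main Results

**Theorem III.3 (Nested Side Information).** *If the side information is nested, then $\Phi^n\le\Phi^\star$ for every $n$, and $\Phi^\infty=\Phi^\star$.*

The achievability and converse proofs are in App. B and C.

An *erasure game* is a game with the following features.

- There are two decoders, and $U$ is uniform on $\mathcal U$.
- The channel is noiseless, with $\mathcal X=\mathcal Y=\mathcal U$.
- Each $Z_k$ equals either $U$ or an erasure symbol. The erasures are independent of each other and of $U$. Their probabilities are $1/2$ for decoder 1 and $1/3$ for decoder 2.

Such a game is specified by the finite sets $\mathcal U,\mathcal V_1,\mathcal V_2$ and by three utility tables with rational entries.

**Theorem III.4 (Independent Side Information).** *There is no algorithm which, given an erasure game and a rational $\theta>0$, returns a number within $\theta$ of $\Phi^\infty$.*

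The proof is in App. D. Its bounds hold for every choice of best replies, so the result does not depend on the treatment of ties.

**Corollary III.5.** *For erasure games, no algorithm produces a sequence of upper bounds converging to $\Phi^\infty$. Nor does any algorithm compute, from the game and $\theta$, a length $n$ such that $\Phi^n\ge\Phi^\infty-\theta$.*

*Proof.* Each $\Phi^n$ is defined by a first-order formula over the reals with rational coefficients, so it is computable by Tarski's theorem. Since $\Phi^\infty=\sup_n\Phi^n$, either algorithm would contradict Theorem III.4. ∎

In particular, no single-letter or multi-letter formula that can be evaluated to a prescribed accuracy is valid for all two-decoder games. The theorem concerns the whole class of erasure games. It leaves open the case of a fixed small source alphabet.

### C. Concavification

Suppose that the encoder's utility is *additive*, meaning $\phi_{\mathsf e}=\sum_k\phi_{\mathsf e,k}(u,z_k,v_k)$. Suppose also that the side information is *strictly ordered*: each channel $\mathcal P(z_k|u)$ is a garbling of $\mathcal P(z_{k+1}|u)$, and not conversely. Symbols $u$ of probability zero are discarded. The joint law of the $Z_k$ is otherwise arbitrary.

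For $p\in\Delta(\mathcal U)$, let $\Psi_k(p)$ be the expectation of $\phi_{\mathsf e,k}$ when $U\sim p$ and decoder $k$ observes $Z_k$ and plays the best reply that is worst for the encoder. With informations computed for $U\sim p$, let
$$h_k(p)=I_p(U;Z_{k+1})-I_p(U;Z_k)\quad(k<K),\qquad h_K(p)=H_p(U|Z_K).$$
We write $\operatorname{cav}$ for the smallest concave majorant.

**Theorem III.6 (Iterated Concavification).** *Assume additivity, strict order and $C>0$. For $\lambda\ge0$, set $F^\lambda_{K+1}=0$ and $F_k^\lambda=\operatorname{cav}[\Psi_k+\lambda h_k+F^\lambda_{k+1}]$. Then*
$$\Phi^\infty=\inf_{\lambda\ge0}\Big\{F_1^\lambda\big(\mathcal P(u)\big)-\lambda\big(H(U|Z_1)-C\big)\Big\}.$$

The proof is in App. A. Theorem III.4 shows that strict order alone, without additivity, does not lead to a computable formula.

## IV. Examples with a Binary Source

### A. Nested Side Information

Let $U$ be a uniform bit. Decoder 1 has no side information. Decoder 2 observes $U$ through a binary symmetric channel with crossover probability $1/2-\gamma$, where $0<\gamma<1/2$. Both want to guess $U$. The encoder wants only decoder 2 to succeed:
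$$\phi_{\mathsf e}=\mathbf 1\{v_2=u\}-\mathbf 1\{v_1=u\}.$$

Take $n=1$. If the message gives probability $m\ge1/2$ to the likelier symbol, the decoders succeed with probabilities $m$ and $\max(m,1/2+\gamma)$. Hence $\Phi^1=\gamma$ for every channel.

For long blocks, take $W_1$ constant in Theorem III.3. This gives
$$\Phi^\infty=\tfrac12-D_{\mathsf{WZ}}(C),$$
where $D_{\mathsf{WZ}}$ is the Wyner–Ziv distortion-rate function of decoder 2. No code does better, since decoder 1 always succeeds with probability at least $1/2$.

On a noiseless binary channel, $\Phi^\infty=1/2$ for every $\gamma>0$, whereas $\Phi^\infty=0$ for $\gamma=0$. An arbitrarily small difference in side information lets the encoder inform one decoder completely and leave the other guessing at random.

### B. Independent Side Information

Now take the erasures of Theorem III.4, with $n=2$, and let the message be the sum of the two source bits modulo 2. Suppose that both decoders miss the first bit. Each of them recovers it exactly when it sees the second. Thus decoder 1 alone knows the first bit with probability $A=1/6$, and decoder 2 alone knows it with probability $B=1/3$. Under nested side information, $A$ would be zero.

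App. D proves a converse. Frequencies close to $(1/6,1/3)$ can arise only if, at most stages, knowledge of the bit is decided by the erasure at one other stage. By rewarding these frequencies, a utility function forces the code to draw a graph on the stages.

## Appendix A. Proof of Theorem III.6

By additivity, $\Phi^n$ depends only on the marginals $\mathcal P(u,z_k)$. We may therefore assume the Markov chain $U-Z_K-\cdots-Z_1$.

Give $(Z_1,\dots,Z_k)$ to decoder $k$. The added variables are independent of $(U^n,Y^n)$ given $Z_k^n$, and they do not enter $\phi_k$ or $\phi_{\mathsf e,k}$. Hence $\Phi^n$ is unchanged. Strict order gives $I(U;Z_{k+1}|Z_k)>0$, so Theorem III.3 applies.

The beliefs $p_k=\mathcal Q(\cdot|W_k)$ range over the finitely supported martingales with mean $\mathcal P(u)$. We have
$$J(\mathcal Q)=\sum_k\mathbb E\Psi_k(p_k),\qquad I(W_k;Z_{k+1}|Z_k)=h_k(\mathcal P(u))-\mathbb Eh_k(p_k).$$
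So (1) reads $\sum_k\mathbb Eh_k(p_k)\ge H(U|Z_1)-C$.

By time sharing, the optimal value is a finite, concave and nondecreasing function of $C\ge0$. It has a nonnegative supergradient at every $C>0$, so Lagrangian duality holds. Backward induction shows that the supremum of $\sum_k\mathbb E[\Psi_k(p_k)+\lambda h_k(p_k)]$ over martingales is $F_1^\lambda(\mathcal P(u))$. ∎

## Appendix B. Achievability Proof of Theorem III.3

### A. Zero Capacity

Let $C=0$ and $\mathcal Q\in\mathbb Q_0$. For $l\ge k$, $W_k$ is a function of $W_l$, so $I(W_k;Z_{l+1}|Z_l)=0$. Summing over $l\ge k$ gives $I(W_k;U|Z_k)=0$. The best replies without communication are therefore among the selections of Definition III.2. Hence $J(\mathcal Q)$ is at most the utility of a constant code.

### B. Positive Capacity

Fix $\mathcal Q\in\mathbb Q_0$. We may assume that (1) is strict and that
$$I(W_{k+1};Z_{k+1}|W_k,Z_k)>0\qquad\text{for all }k<K. \tag{3}$$
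To see this, include in $W_1$ an independent time-sharing variable with the following modes.

- With probability $\gamma$, all auxiliary variables are uninformative.
- For each $k<K$, with probability $\gamma^2$, the first $k$ are uninformative and the others reveal $U$.
- Otherwise $\mathcal Q$ is used.

Then (3) holds, the rate is at most $(1-\gamma)C+O(\gamma^2)<C$, and $J$ changes by $O(\gamma)$.

We use the following result.

**Lemma 1 ([11, Theorem 1]).** *Let $(S,X_1,\dots,X_m)$ be i.i.d., and assign to each sequence $X_j^n$ an independent uniformly random bin of rate $r_j$. Suppose that $\sum_{j\in I}r_j<H(X_I|S)$ for every nonempty $I$. Then the bin indices are asymptotically uniform and independent of $S^n$, in total variation averaged over the binning.*

*Binning.* For small $\eta>0$, define
$$\widetilde R_k=\big(H(W_k|W_{k-1},U)-\eta\big)^+,\qquad R_k=H(W_k|W_{k-1},Z_k)+\eta-\widetilde R_k .$$
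By (2), $\sum_kR_k<C$. For $k<l$,
$$\sum_{j=k+1}^l(R_j+\widetilde R_j)\le H(W_l|W_k,Z_k)-I(W_{k+1};Z_{k+1}|W_k,Z_k)+K\eta<H(W_l|W_k,Z_k). \tag{4}$$
The first inequality holds because $Z_k$ is a function of $Z_j$. The second follows from (3).

In the *ideal model*, the letters $O_i=(U_i,Z_{1,i},\dots,Z_{K,i},W_{1,i},\dots,W_{K,i})$ are i.i.d. with law $\mathcal Q$. Each $W_k^n$ has bin indices $F_k$ and $M_k$, of rates $\widetilde R_k$ and $R_k$. Indices of rate zero are omitted. Let $T$ be an independent uniform stage. There is a binning for which the following hold, up to $o(1)$ in total variation or in error probability.

1. $F=(F_k)_k$ is uniform and independent of $U^n$.
2. $W_k^n$ can be recovered from $(F,M,Z_k^n)$, where $M=(M_k)_k$.
3. $(F_j,M_j)_{j>k}$ is uniform and independent of $(T,W_k^n,Z_k^n,O_T)$.

Property 1 follows from Lemma 1. Property 2 follows from the Slepian–Wolf theorem [22], applied successively to $W_1^n,\dots,W_k^n$. For Property 3, fix $T=i$ and the value of $O_i$, and apply Lemma 1 to the other $n-1$ letters. The hypothesis for a set $I$ follows from (4) with $l=\max I$. The resulting bound does not depend on $i$ or $O_i$.

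*The code.* For each value $f$ of $F$, the strategy $\sigma_f$ draws $W_K^n$ from its ideal law given $(U^n,F=f)$, and arbitrarily if this law is undefined. It sends $M$ with a channel code of vanishing maximal error probability.

Choose for each $f$ the best replies that are worst for the encoder. The average utility over a uniform $f$ is at most $\Phi^n$. By Property 1, running the same decoding strategies in the ideal model changes all utilities by $o(1)$.

*The decoders' actions.* In the ideal model, let $\nu$ be any limit point of the laws of $(O_T,V_{1,T},\dots,V_{K,T})$.

The first $k$ actions are a randomized function of $T$, $W_k^n$, $Z_k^n$ and $(F_j,M_j)_{j>k}$. By Property 3, we may replace these bin indices by independent noise, at a cost $o(1)$. The letters are i.i.d., so under $\nu$ we have the Markov chain
$$(V_1,\dots,V_k)-(W_k,Z_k)-O. \tag{5}$$

By Property 2, decoder $k$ could recover $W_k^n$ and play in $\mathcal B_k(W_{k,i},Z_{k,i})$. Its best reply does at least as well. Together with (5), this gives $V_k\in\mathcal B_k(W_k,Z_k)$ almost surely under $\nu$.

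Again by (5), each $V_k$ can be generated from $(V_1,\dots,V_{k-1},W_k,Z_k)$ and an independent random seed. Fix all the seeds. By induction and nesting, $V_k$ is then a function of $(W_k,Z_k)$. Thus $\nu$ is a mixture of the selections of Definition III.2, and $\mathbb E_\nu\phi_{\mathsf e}\ge J(\mathcal Q)$. This proves $\Phi^\infty\ge\Phi^\star$. ∎

## Appendix C. Converse Proof of Theorem III.3

Fix $\sigma$ and a uniform stage $T$. Following [1], let $W_k=(Y^n,Z_k^{-T},T)$, where $Z_k^{-T}$ omits stage $T$. Identify $(U,Z)$ with the symbols at stage $T$.

Then $W_k$ is a function of $W_{k+1}$, and $W_K-U-Z$ is a Markov chain. Moreover,
$$
\begin{aligned}
nC&\ge I(Z_{K+1}^n;Y^n|Z_1^n)=\sum_kI(Z_{k+1}^n;Y^n|Z_k^n)\\
&\ge\sum_k\sum_i\big[H(Z_{k+1,i}|Z_{k,i})-H(Z_{k+1,i}|Y^n,Z_k^n)\big]=n\sum_kI(W_k;Z_{k+1}|Z_k).
\end{aligned}
$$
The first line uses data processing and nesting. The second uses the i.i.d. property and the subadditivity of entropy.

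The induced law $\mathcal Q$ therefore belongs to $\mathbb Q_0$. Every selection in Definition III.2 defines best replies to $\sigma$ with the same encoder's utility. The minimum over best replies is thus at most $J(\mathcal Q)\le\Phi^\star$. ∎

## Appendix D. Proof of Theorem III.4

### A. Subgroup Tests

A *subgroup test* consists of a ball $\mathcal G$ of radius at least one around the identity $1$ in a finitely generated free group, and a rational-valued function $\Gamma:2^{\mathcal G}\to[0,1]$. Its *sofic value* is
$$\mathrm{val}=\sup_{\rho}\ \frac1{|\Omega|}\sum_{\omega\in\Omega}\Gamma\big(\{\alpha\in\mathcal G:\rho_\alpha(\omega)=\omega\}\big).$$
The supremum is over all actions $\rho$ of the free group on nonempty finite sets $\Omega$. In [16], a test is a finite distribution over Boolean functions of this kind. Averaging them gives $\Gamma$.

**Theorem D.1 ([16], [17]).** *No algorithm, given a subgroup test and a rational $\theta>0$, returns a number within $\theta$ of its sofic value.*

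Theorem III.4 follows from this result and the next one.

**Proposition D.2.** *From a subgroup test and a rational $\theta>0$, one can compute an erasure game such that $\mathrm{val}\le\Phi^\infty\le\mathrm{val}+\theta$.*

The game depends on a large rational $\Lambda$ and a small rational $\delta$, chosen at the end. All other constants, including those in $O(\cdot)$, are computable from the test. They do not depend on $\Lambda$, $\delta$, $n$ or the strategies.

### B. The Game

*Source.* The set $\mathcal L$ of *labels* contains:

- three *edges* $(\alpha,12)$, $(\alpha,23)$, $(\alpha,13)$ for each $\alpha\in\mathcal G$;
- a *triangle* for each pair $\alpha,\beta\in\mathcal G$ with $\beta\alpha\in\mathcal G$, whose sides are $(\alpha,12)$, $(\beta,23)$, $(\beta\alpha,13)$;
- a *flag* $\alpha$ for each $\alpha\in\mathcal G$.

Give the labels sizes $d_\ell$ that are distinct powers of 3. A source symbol consists of a *type* $t\in\{1,2,3\}$ and, for each label $\ell$, a *cell* in $\{0,1\}^{d_\ell}$.

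We write $e\ni t$ when $t$ is one of the two types in the edge $e$. Every triangle has two sides at each type, and every edge is a side of some triangle.

*Decoders.* Both have the utility $2v(u)-\|v\|_2^2$, where the action $v$ lies in a finite set $\mathcal V\subset\Delta(\mathcal U)$ of rational distributions. The best replies are the points of $\mathcal V$ closest to the belief. We choose $\mathcal V$ to contain the uniform distribution on every nonempty subset of $\mathcal U$. We also take it fine enough that every best reply is within $\delta$ of the belief in $\ell^1$.

A distribution $v$ *fits* a symbol $u$ of type $t$, with *pattern* $a\in\{0,1\}^{\mathcal L}$, if:

- $v$ is uniform on the symbols that agree with $u$ in the type and in all cells with $a_\ell=1$;
- $a_e=1$ for every edge $e\not\ni t$;
- $a_\triangle=\max(a_e,a_{\bar e})$ for every triangle $\triangle$, where $e,\bar e$ are its sides at $t$.

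Thus $a_\ell=1$ means that cell $\ell$ is known. The pattern is determined by $v$.

*Encoder.* For a type $t$, a bit $\iota$ and any $a,a'\in\{0,1\}^{\mathcal L}$, put
$$\hat A_\ell=a_\ell(1-a'_\ell),\qquad\hat B_\ell=a'_\ell(1-a_\ell),\qquad\chi(e,\bar e)=(-1)^{a_e+a_{\bar e}}.$$
Let $\chi_\triangle$ be the value of $\chi$ on the two sides of $\triangle$ at $t$, and let $\chi_\alpha=\chi((\alpha,12),(1,12))$. Define
$$
\begin{aligned}
S&=\iota+\sum_{e\ni t}(\hat B_e-2\hat A_e)+\sum_{\alpha}(\hat A_\alpha+\hat B_\alpha),\\
R&=(|\mathcal L|+1)\sum_{e\ni t}(1-6\hat A_e)+\sum_\triangle\chi_\triangle,\\
G&=3\cdot\mathbf 1\{t=1\}\Big[\Gamma(\{\alpha:a_\alpha=1\})-\sum_\alpha\big(a_\alpha(1-\chi_\alpha)+(1-a_\alpha)\chi_\alpha\big)\Big],
\end{aligned}
$$
and
$$\Theta(t,\iota,a,a')=G-\Lambda(C_0S+R).$$
The constant $C_0$ is fixed in App. D-E. The terms $S$ and $R$ test the structure of the code, and $G$ scores it.

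The encoder's utility is zero unless both observations are erased. When both are erased, it is $6\,\Theta(t,0,a,a')$ if $v_1$ and $v_2$ fit $u$ with patterns $a$ and $a'$, and $6\min\Theta$ otherwise. The factor 6 cancels the probability of a double erasure.

### C. Lower Bound

Fix an action $\rho$ on $\Omega$. The encoder reveals all the types. Using the types only, it arranges as many stages as possible into disjoint copies of $\Omega\times\{1,2,3\}$, where stage $(\omega,t)$ has type $t$. The other stages, whose expected number is $o(n)$, are revealed. Within each copy it proceeds as follows.

- For an edge $(\alpha,tt')$, it reveals the bitwise sum of the corresponding cells at $(\omega,t)$ and $(\rho_\alpha\omega,t')$. At the third type it reveals that cell.
- For a triangle $(\alpha,\beta)$, it reveals the pairwise bitwise sums of the corresponding cells at $(\omega,1)$, $(\rho_\alpha\omega,2)$ and $(\rho_{\beta\alpha}\omega,3)$.
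- It reveals the flag $\alpha$ at $(\omega,1)$ if $\rho_\alpha\omega=\omega$. All other flags are hidden.

This message fits in $\mathcal U^n$: in each linked pair or triple, replace every cell by its sum with the first one, and replace the hidden flags by zeros.

Given the message, each linked pair, linked triple and hidden flag carries an independent uniform string. At an erased stage, a linked cell is known exactly when one of its partners is observed. The beliefs therefore fit the true symbol. They belong to $\mathcal V$, so they are the unique best replies.

Conditionally on a double erasure, we have $\mathbb E\hat A_e=1/6$ and $\mathbb E\hat B_e=1/3$ for $e\ni t$. The decoders agree on the flags, and $\mathbb E\chi_\triangle=0$. Hence $\mathbb ES=\mathbb ER=0$. At stage $(\omega,1)$ we also have $\mathbb E\chi_\alpha=\mathbf 1\{\rho_\alpha\omega=\omega\}=a_\alpha$.

The encoder's utility thus converges to the average of $\Gamma$ under $\rho$. This proves $\Phi^\infty\ge\mathrm{val}$.

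### D. A Test at Two Densities

Let $x,x'\in\{0,1\}^n$ have i.i.d. coordinates of means $1/2$ and $2/3$. Their *monotone coupling* is the coupling with i.i.d. pairs satisfying $x_j\le x'_j$.

We use the Friedgut–Kalai–Naor theorem [19]: if $f:\{0,1\}^n\to\{0,1\}$ has Fourier weight $\xi$ on the levels at least two, then $f$ differs from one of $0$, $1$, $x_j$, $1-x_j$ with probability $O(\xi)$. The implied constant is absolute.

**Lemma 2.** *Let $f,f'$ be Boolean functions, with $\mu=\mathbb Ef(x)$ and $\nu=\mathbb Ef'(x')$. Let $\eta$ be the probability of $\{f(x)=1,f'(x')=0\}$ under the monotone coupling. Put*
$$A=\mu(1-\nu),\qquad B=\nu(1-\mu),\qquad s=B-2A+5\eta.$$
*Then $s\ge\eta$. If $s$ is below an absolute positive constant, one of the following holds:*

1. *$A=O(s)$;*
2. *$A=1/6+O(s)$, and $\mathbb P(f(x)\ne x_j)=O(s)$ for some $j$.*

*Proof.* Under the monotone coupling, $x_j$ and $x_j'$ have correlation $2^{-1/2}$. Expanding $f$ and $f'$ in their respective orthonormal product bases gives
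$$A-\eta=\operatorname{Cov}\big(f(x),f'(x')\big)=\sum_{I\ne\emptyset}2^{-|I|/2}\hat f(I)\hat f'(I).$$
Let $\xi=\sum_{|I|\ge2}\hat f(I)^2$. By Cauchy–Schwarz,
$$(A-\eta)^2\le\Big(\frac{\mu(1-\mu)}2-\frac\xi4\Big)\nu(1-\nu).$$
Since $\mu(1-\mu)\nu(1-\nu)=AB$, this yields
$$\xi\,\nu(1-\nu)\le2A(s-\eta).$$

If $A>0$, we obtain $s\ge\eta$ and $\xi\nu\le2\mu s$. Since $\mu\le\nu+\eta$ and $\xi\le\mu$, it follows that $\xi\le2s+\eta\le3s$. If $A=0$, then $s=B+5\eta\ge\eta$. In that case either $\mu=0$ and $\xi=0$, or $\nu=1$ and $\xi\le1-\mu=B\le s$.

Now apply [19]. If $f$ is close to a constant, then $A\le\min(\mu,1-\mu+\eta)=O(s)$. Otherwise $\mu=1/2+O(s)$. The relation $B-2A=O(s)$ then gives $\nu=2/3+O(s)$ and $A=1/6+O(s)$.

Finally, $\mathbb P(x_j=0|x')\ge1/4$ under the coupling. If $f$ were close to $1-x_j$, we would have $\eta\ge(1-\nu)/4-O(s)$, which is impossible for small $s$. ∎

### E. Upper Bound: Structure at One Stage

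Fix $n$, a strategy $\sigma$ and any best replies. Condition on a pair $(Y^n,U^n)=(y^n,u^n)$ of positive probability, and let $t_i$ be the type of $u_i$.

For $x\in\{0,1\}^n$, let $p_i^x$ be the belief about $U_i$ of an observer who sees $y^n$ and the symbols $u_j$ with $x_j=1$, $j\ne i$. Define Boolean functions as follows.

- $f_{\ell,i}(x)=1$ if $p_i^x$ gives probability at least $1-\delta$ to the true value of cell $\ell$.
- $f'_{\ell,i}(x)=1$ if that probability is at least $3/4$.
- $\iota_i(x)=1$ if $p_i^x$ is at $\ell^1$ distance more than $\delta$ from every distribution that fits $u_i$.

We write $\mathbb E_x$ for the expectation over *independent* $x,x'$ of densities $1/2$ and $2/3$. We write $\mathbb E$ when we also average over $(Y^n,U^n)$ and a uniform stage $i$.

Take $\delta<1/4$. If both actions fit at a doubly erased stage, then $\iota_i=0$ and their patterns are $(f_{\ell,i}(x))_\ell$ and $(f'_{\ell,i}(x'))_\ell$. Otherwise the encoder receives $6\min\Theta$. Hence
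$$\Phi_{\mathsf e}^n(\sigma,\tau)\le\mathbb E\,\Theta\big(t_i,\iota_i(x),f_{\cdot,i}(x),f'_{\cdot,i}(x')\big). \tag{6}$$
From now on $S$, $R$ and $G$ are evaluated at these arguments.

Let $A_\ell,B_\ell,\eta_\ell$ be the quantities of Lemma 2 for $(f_{\ell,i},f'_{\ell,i})$. By independence of the erasures, $\mathbb E_x\hat A_\ell=A_\ell$ and $\mathbb E_x\hat B_\ell=B_\ell$.

The monotone coupling serves only in the analysis. Under it, with $(Y^n,U^n)$ random, the pair $(p_i^x,p_i^{x'})$ is a martingale. Suppose that the first belief gives probability at least $1-\delta$ to some value of a cell. By Markov's inequality, the second gives that value less than $3/4$ with conditional probability at most $4\delta$. Therefore
$$\mathbb E\,\eta_\ell\le4\delta. \tag{7}$$

Define
$$s_i=\mathbb E_x\iota_i+\sum_{e\ni t_i}(B_e-2A_e+5\eta_e)+\sum_\alpha(A_\alpha+B_\alpha).$$
All summands are nonnegative by Lemma 2. Since $A+B\ge\min(\mu,1-\mu)$, each flag function $f_{\alpha,i}$ differs from a constant with probability at most $s_i$.

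Fix a small constant $c>0$. Call stage $i$ *proper* if:

- $s_i\le c$;
- every edge $e\ni t_i$ satisfies the second alternative of Lemma 2, with an index that we denote by $\pi_e(i)$;
- the two sides at $t_i$ of every triangle have different indices.

For small $c$, the index $\pi_e(i)$ is unique. It differs from $i$, because $f_{e,i}$ does not depend on $x_i$.

We claim that
$$\mathbb E_xR\ge\mathbf 1\{i\text{ is not proper}\}-O(s_i).$$
If $s_i>c$, this holds because $R$ is bounded. Suppose $s_i\le c$. If some edge satisfies the first alternative of Lemma 2, the first term of $R$ has mean at least $|\mathcal L|+1-O(s_i)$, and the second is at least $-|\mathcal L|$. Otherwise the first term has mean $O(s_i)$. The mean of the second is then, up to $O(s_i)$, the number of triangles whose two indices coincide. This proves the claim.

Choose $C_0$ so that $C_0s_i+\mathbb E_xR\ge s_i+\mathbf 1\{i\text{ is not proper}\}$, and put
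$$\varepsilon=\mathbb E\big[s_i+\mathbf 1\{i\text{ is not proper}\}\big].$$
This quantity is $O(1)$. By (6) and (7),
$$\Phi_{\mathsf e}^n(\sigma,\tau)\le\mathbb EG-\Lambda\varepsilon+O(\Lambda\delta). \tag{8}$$

For a proper stage of type 1, let
$$\mathrm{Fix}(i)=\{\alpha\in\mathcal G:\pi_{(\alpha,12)}(i)=\pi_{(1,12)}(i)\}.$$
Then $\mathbb E_x\chi_\alpha=\mathbf 1\{\alpha\in\mathrm{Fix}(i)\}+O(s_i)$. Up to $O(s_i)$, the mean of the sum subtracted in $G$ therefore counts the flags whose constant value disagrees with $\mathrm{Fix}(i)$. Since $0\le\Gamma\le1$,
$$\mathbb E_xG\le3\,\Gamma(\mathrm{Fix}(i))+O(s_i). \tag{9}$$

### F. Upper Bound: Consistency between Stages

The beliefs at all stages derive from a single joint law. We use this to relate the maps $\pi_e$ at different stages. With $(y^n,u^n)$ still fixed, let
$$L(x)=-\log\mathbb P\big(U_j=u_j\text{ for all }j\text{ with }x_j=1\ \big|\ Y^n=y^n\big).$$
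Let $D_j$ denote the difference between the values at $x_j=1$ and $x_j=0$. By Bayes' rule,
$$g_i:=D_iL=-\log p_i^x(u_i).$$
Differences commute, so for distinct $i,j,k$,
$$D_jg_i=D_ig_j,\qquad D_jD_kg_i=D_iD_kg_j. \tag{10}$$

Put $\kappa_i=\mathbb E_xg_i^2$. The sum $\sum_up(u)\log^4p(u)$ is bounded on $\Delta(\mathcal U)$, and $p_i^x$ is a conditional law of $U_i$. Hence
$$\mathbb E\,\kappa_i^2\le\mathbb E\,g_i^4=O(1). \tag{11}$$

For a proper stage, define $H_i=\sum_\ell d_\ell H_{\ell,i}$ as follows.

- For an edge $e\ni t_i$, $H_{e,i}=1-x_{\pi_e(i)}$. For the other edges, $H_{e,i}=0$.
- For a triangle with sides $e,\bar e$ at $t_i$, $H_{\triangle,i}=H_{e,i}H_{\bar e,i}$.
- For a flag, $H_{\alpha,i}$ is the Boolean constant closest to $1-f_{\alpha,i}$.

By the definition of fitting, $|g_i-H_i|=O(\delta)$ outside a set of $x$ of probability $O(s_i)$, provided $\delta$ is small. By Cauchy–Schwarz,
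$$\mathbb E_x|g_i-H_i|=O\Big(\delta+\sqrt{s_i(1+\kappa_i)}\Big).$$

Call $i$ *good* if it is proper and $s_i(1+\kappa_i)\le c'$. We take $c'$ and $\delta$ small enough that good stages satisfy
$$\mathbb E_x|g_i-H_i|\le1/100. \tag{12}$$
Call $i$ *perfect* if $i$ and all the stages $\pi_e(i)$, $e\ni t_i$, are good. Let $N$ be the number of stages that are not perfect.

**Lemma 3.** *$\mathbb EN=O(n\varepsilon^{1/4})$.*

*Proof.* By (11), $\mathbb E\sqrt{s_i(1+\kappa_i)}=O(\sqrt\varepsilon)$. By Markov's inequality, a uniform stage fails to be good with probability $O(\sqrt\varepsilon)$.

Let $i$ be good and $\pi_e(i)=j$. Every $H_{\ell,i}$ is nonincreasing in $x_j$, so $\mathbb E_xD_jH_i\le-d_e\le-1$. By (10) and (12), $|\mathbb E_xD_ig_j|\ge1/2$.

Bessel's inequality gives $\sum_i(\mathbb E_xD_ig_j)^2\le4\kappa_j$. Thus at most $16\kappa_j$ good stages point to $j$, whether or not $j$ is good. It follows that
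$$N\le\sum_{j\text{ not good}}(1+16\kappa_j).$$
Cauchy–Schwarz and (11) complete the proof. ∎

**Lemma 4.**

1. *If $i,j$ are good and $\pi_e(i)=j$, then $e\ni t_j$ and $\pi_e(j)=i$.*
2. *Let $i$ be perfect. Let a triangle have sides $e,\bar e$ at $t_i$ and third side $\tilde e$. Put $j=\pi_e(i)$ and $k=\pi_{\bar e}(i)$. Then $t_j$ is the other type of $e$, and $\pi_{\tilde e}(j)=k$.*

*Proof.* Let $i,j$ be distinct good stages. The numbers $-2\mathbb E_xD_jH_{\ell,i}$ belong to $\{0,1,2\}$. They are the base-3 digits of the integer $-2\mathbb E_xD_jH_i$. By (10) and (12), this integer differs from $-2\mathbb E_xD_iH_j$ by at most $8/100$. The two integers are therefore equal, digit by digit.

The same argument applies to the second differences, whose digits belong to $\{0,1\}$. For every label $\ell$ and every $k\notin\{i,j\}$, we obtain
$$\mathbb E_xD_jH_{\ell,i}=\mathbb E_xD_iH_{\ell,j},\qquad\mathbb E_xD_jD_kH_{\ell,i}=\mathbb E_xD_iD_kH_{\ell,j}. \tag{13}$$
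The first identity, with $\ell=e$, proves part 1.

For part 2, apply the second identity to the triangle. Its left side equals 1, so the two sides of the triangle at $j$ point to $i$ and $k$. By part 1, the side pointing to $i$ is $e$.

If $t_j=t_i$, the other side is $\bar e$. Then $\pi_{\bar e}(j)=k=\pi_{\bar e}(i)$, and part 1 gives $j=\pi_{\bar e}(k)=i$, a contradiction. Hence $t_j$ is the other type of $e$, and the side pointing to $k$ is $\tilde e$. ∎

### G. Upper Bound: Recovering a Group Action

Let $\Omega$ be the set of stages of type 1. By Lemma 4, each $\pi_e$ is injective on the perfect stages where it is defined, and it exchanges the two types of $e$. Consequently, a fixed composition of boundedly many of these maps meets a stage that is not perfect for only $O(N)$ starting points.

Write $\approx$ for equality on $\Omega$ outside $O(N)$ points. Define the partial injections
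$$r_\alpha=\pi_{(1,12)}\circ\pi_{(\alpha,12)}:\Omega\to\Omega,$$
at those $i$ for which $i$ and $\pi_{(\alpha,12)}(i)$ are perfect. At such points, $r_\alpha(i)=i$ if and only if $\alpha\in\mathrm{Fix}(i)$.

For $\alpha,\beta,\beta\alpha\in\mathcal G$, Lemma 4 gives $\pi_{(\beta,23)}\pi_{(\alpha,12)}\approx\pi_{(\beta\alpha,13)}$ and $\pi_{(1,12)}r_\alpha\approx\pi_{(\alpha,12)}$. Hence
$$
\begin{aligned}
\pi_{(1,23)}\pi_{(\beta\alpha,12)}&\approx\pi_{(\beta\alpha,13)}\approx\pi_{(\beta,23)}\pi_{(\alpha,12)}\approx\pi_{(\beta,23)}\pi_{(1,12)}\,r_\alpha\\
&\approx\pi_{(\beta,13)}\,r_\alpha\approx\pi_{(1,23)}\pi_{(\beta,12)}\,r_\alpha .
\end{aligned}
$$
Cancel the injection $\pi_{(1,23)}$ and apply $\pi_{(1,12)}$. This gives
$$r_{\beta\alpha}\approx r_\beta r_\alpha,\qquad r_1\approx\mathrm{id}. \tag{14}$$

For each free generator $\alpha$, extend $r_\alpha$ to a permutation of $\Omega$. These permutations define an action $\rho$ of the free group. By (14), $r_{\alpha^{-1}}\approx\rho_\alpha^{-1}$ for the generators. Induction on word length then gives $r_\alpha\approx\rho_\alpha$ for every $\alpha\in\mathcal G$.

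Thus $\mathrm{Fix}(i)=\{\alpha\in\mathcal G:\rho_\alpha(i)=i\}$ outside $O(N)$ points of $\Omega$. Since $G$ is bounded and vanishes outside $\Omega$, (9) yields
$$\sum_{i=1}^n\mathbb E_xG\le3|\Omega|\,\mathrm{val}+O\Big(N+\sum_is_i\Big).$$
This also holds when $\Omega$ is empty.

We now average over $(Y^n,U^n)$. The source is uniform, so $\mathbb E|\Omega|=n/3$. By Lemma 3, $\mathbb EG\le\mathrm{val}+C_1\varepsilon^{1/4}$ for a computable constant $C_1$. With (8),
$$\Phi^n_{\mathsf e}(\sigma,\tau)\le\mathrm{val}+C_1\varepsilon^{1/4}-\Lambda\varepsilon+O(\Lambda\delta).$$

Choose $\Lambda$ so that $C_1\varepsilon^{1/4}-\Lambda\varepsilon\le\theta/2$ for all $\varepsilon\ge0$. Then choose $\delta$ small enough for (12), and so that the last term is at most $\theta/2$. We obtain $\Phi^n\le\mathrm{val}+\theta$ for every $n$. This proves Proposition D.2 and Theorem III.4. ∎
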